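\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\title{Tight Linear Bounds on the Codeword Lengths of Prefix Codes: All Facets of the Huffman Polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\begin{abstract}
We determine all facets of the Huffman polytope, the convex hull of the length vectors of complete binary prefix codes with $n\geq4$ codewords. We do the same for complete $D$-ary codes with $n\geq 2D$ codewords, and for the convex hull of all integer solutions of Kraft's inequality. The facets are built from generalized Fibonacci vectors, which Huffman's algorithm generates when its own sums are fed back to it as new weights. A condition on the ties in one Huffman tree decides which of these vectors are needed. For every Huffman tree, this gives the extreme points of the set of sources for which the tree is optimal, and hence tight lower bounds on their entropy and tight upper bounds on their redundancy. The binary polytope has $n!\,(c+o(1))^n$ facets, for a constant $1.4<c\leq e$.
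\end{abstract}

\section{Introduction}

Let a discrete source with distribution $\P=(p_1,\dots,p_n)$ be encoded by a prefix-free code over $D\geq2$ letters. By Kraft's theorem \cite{Kraft}, the integers $l_1,\dots,l_n$ can serve as codeword lengths exactly when $\sum_i D^{-l_i}\leq1$. The code is \emph{complete} if equality holds. Complete codes exist exactly when $n\equiv1\pmod{D-1}$, and we call such $n$ \emph{regular}. For binary codes every $n$ is regular. Huffman's algorithm \cite{Huffman} finds the least average length
\begin{equation}
L(\P)=\min_l\ \sum_{i=1}^n p_il_i .
\end{equation}
We write $H(\P)=-\sum_i p_i\log_D p_i$ for the entropy and $R(\P)=L(\P)-H(\P)$ for the redundancy.

Since the average length is linear in $l$, it is natural to pass to the convex hulls
\begin{equation}
\K_n=\conv\Big\{l\in\Z^n:\sum_i D^{-l_i}\leq1\Big\},\quad
\HH_n=\conv\Big\{l\in\Z^n:\sum_i D^{-l_i}=1\Big\}.
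\end{equation}
We call $\K_n$ the \emph{Kraft polyhedron}, and $\HH_n$ is known as the \emph{Huffman polytope}. A facet of either set is a linear bound on the codeword lengths which does not follow from other linear bounds. A facet of $\K_n$ also describes a source. Its normalized coefficients form an extreme point of the set of sources for which a code on that facet is optimal.

One such source is well known. Mohajer and Kakhbod \cite{MK} studied the binary \emph{anti-uniform Huffman} (AUH) codes, with lengths $1,2,\dots,n-1,n-1$. They showed that among AUH sources the average length and the entropy are largest for the distribution proportional to
\begin{equation}
\Phi_n=(1,f_1,f_2,\dots,f_{n-1})=(1,1,1,2,3,5,\dots),
\end{equation}
where $f_i$ is the $i$-th Fibonacci number. This raises the question of which distributions take the place of $\Phi_n$ for the other trees.

The Fibonacci numbers also appear in the work of Nguyen, Nguyen and Maurras \cite{NNM,MNN} on the binary Huffman polytope. These authors found facets with Fibonacci coefficients and deduced that there are $2^{\Omega(n\log n)}$ facets. Their partial description includes all facets that have non-negative coefficients and contain an AUH vertex. Kaibel and Pashkovich \cite{KP} represented the polytope as a projection of a polyhedron with $O(n\log n)$ facets. Both they and the survey \cite{Kaibel} point out that no linear description in $\R^n$ is known, and we are not aware of a later one. On the side of the sources, Gallager \cite{Gallager} characterized Huffman trees by the sibling property. Longo and Galasso \cite{LG} studied the regions of sources sharing a code and the exchange of equally probable nodes, and Congero and Zeger \cite{CZ} characterized optimal binary codes by a system of inequalities on the probabilities. The levels occupied by nodes of equal weight were examined, for another purpose, in \cite{KM}.

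In this paper we give complete and irredundant linear descriptions of $\K_n$ for all $n\geq2$, and of $\HH_n$ for all regular $n\geq2D$. (For smaller regular $n$, $\HH_n$ is a point or a hypersimplex.) Section \ref{secP} collects two lemmas and introduces the \emph{rigid} vectors, which generalize $\Phi_n$. In Section \ref{secRigid} we compute the affine hull of the optimal codes of any source with positive probabilities. The facets of $\K_n$ and $\HH_n$ are found in Sections \ref{secK} and \ref{secH}, and those of the binary polytope are counted asymptotically in Section \ref{secN}. Section \ref{secB} returns to bounds for a given tree, and Section \ref{con} concludes.

\section{Preliminaries}\label{secP}

A \emph{tree} is rooted, has leaves labeled $1,\dots,n$, and has between $2$ and $D$ children at every intermediate node. Its length vector lists the depths of the leaves. The polyhedron $\K_n$ is the convex hull of these finitely many vectors plus the orthant $\R_+^n$. The polytope $\HH_n$ is the convex hull of those coming from \emph{full} trees, in which every intermediate node has $D$ children. For $u\in\R^n$ and a node $a$, let $u(a)$ be the sum of $u_i$ over the leaves in the subtree of $a$. When $w$ is the vector of weights under discussion, $w(a)$ is the \emph{weight} of $a$.

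Huffman's algorithm first merges the $\delta$ lightest items, where $2\leq\delta\leq D$ and $\delta\equiv n\pmod{D-1}$. After that it repeatedly merges the $D$ lightest items. Ties are broken arbitrarily, and the weights formed do not depend on how. Let $L(w)=w\cdot l$ for the resulting tree, so that $L(w)$ is the sum of the weights of the intermediate nodes. For $n=1$ we have $L=0$.

For $w\geq0$, $L(w)$ is the minimum of $w\cdot l$ on $\K_n$. For regular $n$ and every real $w$, it is the minimum on $\HH_n$. Indeed, the usual proof, which moves the $D$ smallest weights to a deepest set of siblings, does not use their signs. Thus $L$ is concave and piecewise linear.

Let $F(w)$ be the face on which $w\cdot l$ is minimal, taken in $\HH_n$ if $n$ is regular and in $\K_n$ if $w>0$. The two faces agree when both are defined, because for regular $n$ a longest word of an incomplete code can be shortened. A tree is \emph{optimal} if its length vector lies in $F(w)$. Put
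\[
U(w)=\{u\in\R^n:\ u\cdot l\text{ is constant on }F(w)\}.
\]
Then $w\in U(w)$ and $\dim F(w)=n-\dim U(w)$. So for $w\neq0$, the face $F(w)$ has dimension $n-1$ exactly when $U(w)=\R w$. The one-sided derivatives of $L(w+\varepsilon u)$ at $\varepsilon=0$ are the minimum and the maximum of $u\cdot l$ on $F(w)$. Therefore
\begin{equation}\label{affine}
u\in U(w)\iff \varepsilon\mapsto L(w+\varepsilon u)\text{ is affine near }0 .
\end{equation}

The first lemma is Gallager's sibling property \cite{Gallager}, with a consequence for ties.

\begin{lemma}\label{sibling}
Let $w>0$ and $n\geq2$. A tree is a Huffman tree for $w$ if and only if its non-root nodes can be listed in non-decreasing order of weight so that the first $\delta$ nodes, and each following group of $D$ nodes, are the children of one node. If two intermediate nodes of a Huffman tree have the same weight $v$, then each has $D$ children, all of weight $v/D$.
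\end{lemma}
\begin{proof}
The algorithm consumes the nodes in such an order. Conversely, a node is heavier than its children, so the first group of such a list consists of $\delta$ lightest leaves. We merge them and use induction. For the last statement, the earlier of the two groups of children has at most $D$ members, and none is heavier than any of the $D$ members of the later group. Equal sums force equality throughout.
\end{proof}

The second lemma uses the exchange of nodes of equal weight, as in \cite{LG}.

\begin{lemma}\label{exchange}
Let $u\in U(w)$. Let $C$ be a set of nodes of an optimal tree with equal weights and pairwise disjoint subtrees. If these nodes do not all have the same depth, then $u(\cdot)$ is constant on $C$.
\end{lemma}
\begin{proof}
Let $a,b\in C$ have depths $d_a\neq d_b$. Exchanging their subtrees preserves $w\cdot l$ and changes $u\cdot l$ by $(d_b-d_a)(u(a)-u(b))$. Hence $u(a)=u(b)$. Two nodes of the same depth are compared through a node of another depth.
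\end{proof}

We now introduce the vectors from which the facets are built. A positive vector $y$ is of \emph{Fibonacci type} if its smallest entry is $1$ and every larger entry is the weight of an intermediate node of its Huffman tree. These vectors are exactly the leaf weights produced by the following procedure.
\begin{quote}
Start Huffman's algorithm on a list of ones, with any first merge size $\delta\in\{2,\dots,D\}$. After each merge, add to the list any number of new leaves having the weight just formed. End with a single item.
\end{quote}
Indeed, the weights formed are non-decreasing, and a merge of weight at most $v$ uses only items lighter than $v$. So it makes no difference whether a leaf of weight $v$ is present from the start or is added once $v$ has been formed. In particular, the entries are integers. If there are at least two entries, then at least two of them equal $1$, since every intermediate node is heavier than the second smallest entry.

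Given a tree with positive weights, let $C_v$ be the set of all its nodes of weight $v$, leaves or not. These nodes have disjoint subtrees. We say that $v$ \emph{straddles} if the nodes of $C_v$ do not all have the same depth. A node \emph{splits} $v$ if it is a proper ancestor of some, but not all, nodes of $C_v$.

Fix a Huffman tree of $y$. An entry $v$ of $y$ is \emph{pinned} if
\begin{quote}
$v$ straddles, or $v$ is split by a node whose weight is also an entry of $y$.
\end{quote}
A vector of Fibonacci type is \emph{rigid} if all its entries are pinned. It is \emph{semi-rigid} if all its entries larger than $1$ are pinned. The vector $(1)$ is semi-rigid and not rigid.

For example, let $D=2$. For $n\geq3$ the AUH tree is a Huffman tree of $\Phi_n$. The first $i$ leaves form a node of weight $f_{i+1}$, and for $i\leq n-2$ this node lies one level below leaf $i+2$, which has the same weight. So $\Phi_n$ is rigid. The vector $(1,1,1,1,2)$ is also rigid: in the tree with lengths $(3,3,3,3,1)$ the weight $2$ straddles, and a node of weight $2$ splits $1$. The vector $(1,1,1,2,2)$ is of Fibonacci type but not semi-rigid, since all its nodes of weight $2$ have depth two.

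\section{Rigid Sources}\label{secRigid}

For a positive vector $y$ with smallest entry $1$, let $U_1(y)$ be the space of those $u\in U(y)$ which are constant on $\{i:y_i=1\}$.

\begin{theorem}\label{rigid}
Let $y$ be a positive vector with smallest entry $1$. Then $U_1(y)=\R y$ if and only if $y$ is semi-rigid. If $y$ has at least two entries, then $U(y)=\R y$ if and only if $y$ is rigid. In particular, neither property depends on the choice of the Huffman tree.
\end{theorem}

The proof rests on two lemmas. The first one determines $U(w)$ for every positive $w$. In a given tree, call a node weight $v$ \emph{anchored} if it straddles or is split by a node of anchored weight, and \emph{free} otherwise. A node that splits $v$ is heavier than $v$, so this is a valid downward recursion. If $v$ is anchored, then $C_v$ has at least two nodes.

\begin{lemma}\label{space}
Let $\T$ be a Huffman tree of $w>0$. Then $u\in U(w)$ if and only if $u(\cdot)$ is constant on $C_v$ for every anchored $v$. All such $u$ are obtained by choosing their values on the leaves of weight $v$, in increasing order of $v$, as follows.
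\begin{enumerate}
\item If $v$ is free, the values are arbitrary.
\item If $v$ is anchored and $C_v$ contains only leaves, there is one arbitrary common value.
\item If $v$ is anchored and $C_v$ contains an intermediate node $a$, the common value is $u(a)$, which is fixed by the earlier choices.
\end{enumerate}
Every such sequence of choices gives an element of $U(w)$.
\end{lemma}
\begin{proof}
\emph{Necessity.} Let $u\in U(w)$. Call $v_0<v_1<\dots<v_k$ a \emph{chain} in a tree if $v_k$ straddles and each $v_i$ with $i<k$ is split by a node of weight $v_{i+1}$. Every anchored weight begins a chain. We show by induction on $k$ that $u(\cdot)$ is constant on $C_{v_0}$, for every chain in every optimal tree. The case $k=0$ is Lemma \ref{exchange}.

Let $k>0$. Let $z$ be a node of weight $v_1$ which splits $v_0$, and let $z'$ be another node of weight $v_1$. Take $a,b\in C_{v_0}$ with $a$ below $z$ and $b$ not below $z$, and exchange their subtrees. The new tree is optimal. The nodes heavier than $v_0$ keep their weights, depths and ancestor relations, so $v_1<\dots<v_k$ is a chain in both trees. By induction, $u(z)=u(z')$ both before and after the exchange. The exchange adds $\gamma=u(b)-u(a)$ to $u(z)$. It adds $-\gamma$ to $u(z')$ if $b$ was below $z'$, and leaves $u(z')$ unchanged otherwise. In both cases $\gamma=0$. As this holds for all such pairs $a,b$, the function $u(\cdot)$ is constant on $C_{v_0}$.

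\emph{Sufficiency.} Let $u(\cdot)$ be constant on $C_v$ for every anchored $v$, and let $l$ be the length vector of $\T$. List the non-root nodes as in Lemma \ref{sibling}, so that the nodes of each weight form an interval. We go through the free weights $v$ of this list in increasing order. For each, we reorder the interval $C_v$ so that $u(\cdot)$ is non-decreasing on it. A node moved to a new position keeps its subtree and is attached to the parent of the former occupant of that position. The groups of the list then remain sets of siblings.

Such a step changes no weight. It changes no depth, because $v$ does not straddle. It does not change the ancestor relations among nodes heavier than $v$, so each larger weight is split by the same nodes as before. It does not change $u(a)$ when $w(a)\leq v$. Finally, a node $a$ of anchored weight larger than $v$ has all of $C_v$ or none of it below it, so $u(a)$ is unchanged as well.

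At the end, $u(\cdot)$ is non-decreasing on every interval $C_v$. Hence the list is non-decreasing for the weights $w+\varepsilon u$, for all small $\varepsilon>0$. By Lemma \ref{sibling} the final tree is a Huffman tree for these weights, and its length vector is still $l$. The same argument applies to $-u$. Thus $L(w+\varepsilon u)=(w+\varepsilon u)\cdot l$ near $\varepsilon=0$, and $u\in U(w)$ by (\ref{affine}).

\emph{The choices.} The three rules are clearly necessary. To see that they suffice, we must check that the intermediate nodes of an anchored weight $v$ automatically receive equal values. If there are two or more of them, then by Lemma \ref{sibling} each has $D$ children of weight $v/D$. Each of them splits $v/D$, so $v/D$ is anchored. By induction on the weight, $u(\cdot)$ is constant on $C_{v/D}$, and the claim follows.
\end{proof}

The second lemma removes the recursion from the definition.

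\begin{lemma}\label{pinned}
In a Huffman tree of $w>0$, and for any $\theta$, the entries of $w$ larger than $\theta$ are all anchored if and only if they are all pinned.
\end{lemma}
\begin{proof}
If they are all pinned, they are all anchored, by downward induction. For the converse we prove, again by downward induction, that an anchored weight $v$ which does not straddle is split by a node whose weight is an entry.

Let $z$ be a lightest node of anchored weight that splits $v$, and put $v'=w(z)$. If $v'$ is an entry, we are done. Otherwise $C_{v'}$ consists of two or more intermediate nodes. As above, their children have weight $v'/D$, and this weight is anchored. If $v<v'/D$, a child of $z$ splits $v$, contrary to the choice of $z$. So $v=v'/D$, and every node of $C_{v'}$ has its children in $C_v$. It follows that $v'$ does not straddle. By induction, $v'$ is split by a node whose weight is an entry, and that node also splits $v$.
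\end{proof}

\begin{proof}[Proof of Theorem \ref{rigid}]
The set $C_1$ contains only leaves, so in Lemma \ref{space} it contributes exactly one parameter to $U_1(y)$. An entry $v>1$ contributes no parameter if and only if it is anchored and is the weight of an intermediate node. By Lemma \ref{pinned}, $\dim U_1(y)=1$ if and only if $y$ is semi-rigid.

Now let $y$ have at least two entries. Both conditions in the second statement imply that $y$ is semi-rigid, so we assume this. Then $|C_1|\geq2$. If $1$ is anchored, then $y$ is rigid and $U(y)=U_1(y)=\R y$. If $1$ is free, then $y$ is not rigid and $\dim U(y)=|C_1|\geq2$.
\end{proof}

\section{Kraft Polyhedron}\label{secK}

Theorem \ref{rigid} identifies the facets with positive coefficients. A zero coefficient still has an effect, since room must be left for the corresponding codeword.

\begin{theorem}\label{kraft}
Let $D\geq2$ and $n\geq2$. The facets of $\K_n$ are given exactly by the inequalities
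\[
w\cdot l\geq L(w)
\]
in which $w$ is a permutation of $(y_1,\dots,y_k,0,\dots,0)$, $1\leq k\leq n$, and either $y$ is rigid, or $y$ is semi-rigid, $k$ is regular and $k<n$.
\end{theorem}
\begin{proof}
The recession cone of $\K_n$ is $\R^n_+$, so $\K_n$ is full-dimensional and its facet normals are non-negative. Write such a vector as $w=(y,0)$, where $y$ is positive, has $k$ entries, and is scaled to have smallest entry $1$. The case $k=n$ is Theorem \ref{rigid}.

Let $k<n$. The face of $\K_n$ minimizing $w\cdot l$ is unbounded in each of the last $n-k$ coordinate directions. So every linear form constant on it is of the form $(u,0)$. As in (\ref{affine}), the face is a facet if and only if the space
\begin{equation}\label{V}
V(y)=\{u\in\R^k:\ \varepsilon\mapsto L(y+\varepsilon u,0)\text{ is affine near }0\}
\end{equation}
equals $\R y$. Lengths $l_1,\dots,l_k$ extend to a code with $n$ words if and only if their Kraft sum is less than one. In particular, $L(x,0)$ does not depend on the number $n-k\geq1$ of zeros. There are two cases.
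\begin{description}
\item[(i)] $k$ is not regular. Then $k\geq2$, and a Kraft sum with $k$ terms never equals one. So $L(x,0)=L(x)$ for $x>0$, and $V(y)=U(y)$.
\item[(ii)] $k$ is regular. We compute $L(x,0)$ with a single zero. Then $\delta=2$, and the first merge joins the zero to a smallest entry. Hence
\[
L(x,0)=L(x)+\min_i x_i\qquad(x>0).
\]
A sum of two concave functions is affine on a segment only if both are. The function $\min_i(y_i+\varepsilon u_i)$ is affine near $0$ exactly when $u$ is constant on $\{i:y_i=1\}$. So $V(y)=U_1(y)$.
\end{description}
Theorem \ref{rigid} completes the proof in both cases.
\end{proof}

\noindent\emph{Corollary.} A real vector is the vector of expected codeword lengths of a randomly chosen $D$-ary prefix code with $n\geq2$ words if and only if it satisfies the inequalities of Theorem \ref{kraft}.

\section{Huffman Polytope}\label{secH}

For complete codes the coefficients may also be negative. It turns out that only one negative value can occur in a facet.

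\begin{theorem}\label{huff}
Let $D\geq2$, and let $n\geq2D$ be regular. Then $\HH_n$ has dimension $n$. Its facets are given exactly by the inequalities $w\cdot l\geq L(w)$ in which $w$ is a permutation of one of the following:
\begin{description}
\item[(a)] a rigid vector with $n$ entries;
\item[(b)] a vector of Theorem \ref{kraft} with at least $2D$ zeros;
\item[(c)] a vector
\[
\Big(\underbrace{-\tfrac tj,\dots,-\tfrac tj}_{j},\ \underbrace{1,\dots,1}_{t},\ y_1,\dots,y_k\Big),\qquad j+t+k=n,
\]
where $y$ is rigid, $k$ is regular, $t\geq0$, and either $j=1$ or $j>D$; if $t=0$ we also require $j<2D$;
\item[(d)] the vector $(-1,\dots,-1)$.
\end{description}
\end{theorem}

We first treat many zero weights, and then the other vectors that are not positive. Throughout this section $n\geq2D$ is regular, $w_1\leq\dots\leq w_n$, and $s_i=w_1+\dots+w_i$.

\begin{lemma}\label{zeros}
If $w_1=w_{2D}=0$, then every $u\in U(w)$ vanishes wherever $w$ does.
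\end{lemma}
\begin{proof}
Take any set $I$ of $D+1$ leaves of weight zero, and any $i\in I$. Let the first merge join $I\setminus\{i\}$ into a node $a$. Let the second join $i$ and $D-1$ further leaves of weight zero into a node $b$. Complete the Huffman tree. After exchanging $a$ and $b$ if necessary, we have an optimal tree in which $a$ is not deeper than $b$. Lemma \ref{exchange}, applied to $a$ and $i$, gives $u(a)=u_i$. Thus $\sum_{h\in I}u_h=2u_i$ for every $i\in I$. So $u$ has a constant value $\gamma$ on $I$, and $(D+1)\gamma=2\gamma$ gives $\gamma=0$.
\end{proof}

\begin{lemma}\label{tail}
Suppose that $w_1<0$, or that $w_1=0<w_{2D}$. Let $m$ be the least regular index with $s_m>0$, or $m=n$ if there is none. Put
\[
\pi x=(x_1+\dots+x_m,\ x_{m+1},\dots,x_n).
\]
Then for all $x$ near $w$ with $x_1\leq\dots\leq x_m$ and $x_m\leq x_h$ for $h>m$,
\begin{equation}\label{local}
L(x)=\sum_{\substack{1<i\leq m\\ i\ \mathrm{regular}}}(x_1+\dots+x_i)+L(\pi x).
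\end{equation}
Here Huffman's algorithm may begin by merging leaves $1,\dots,D$ and then repeatedly merging the node just formed with the next $D-1$ leaves, until leaf $m$ is used.
\end{lemma}
\begin{proof}
It suffices to show that $s_i<w_{i+D}$ for every regular $i$ with $1<i<m$ and $i+D\leq n$. These strict inequalities persist near $w$, and they place the node just formed among the $D$ lightest items. We have $s_i\leq0$, so the claim is clear if $w_{i+D}>0$. This covers the case $w_1=0$, because $i+D\geq2D$. If $w_1<0$ and $w_{i+D}\leq0$, then $s_i\leq w_1+w_2<w_2\leq w_{i+D}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{huff}]
Lemma \ref{zeros} with $w=0$ gives $U(0)=\{0\}$, so $\dim\HH_n=n$. It remains to find all $w\neq0$ with $U(w)=\R w$, up to positive scaling. We distinguish three cases.
\begin{description}
\item[(i)] $w_1>0$. Theorem \ref{rigid} gives family (a).

\item[(ii)] $w_1=w_{2D}=0$. Let $y$ be the positive part of $w$. By Lemma \ref{zeros} and (\ref{affine}), $U(w)$ is the space $V(y)$ of (\ref{V}), padded with zeros. So $w$ defines a facet of $\HH_n$ if and only if it defines a facet of $\K_n$. This is family (b).

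\item[(iii)] $w_1<0$, or $w_1=0<w_{2D}$. Take $m$ and $\pi$ from Lemma \ref{tail}, and put $y=\pi w$. Let $E$ be the space of all $u$ such that $u_i=u_h$ whenever $w_i=w_h$. For $u\in E$, formula (\ref{local}) applies to $w+\varepsilon u$. Hence
\begin{equation}\label{transfer}
u\in U(w)\iff\pi u\in U(y).
\end{equation}

If $m=n$, this gives $E\subseteq U(w)$, so a facet normal must be constant, as in (d). Conversely, for $w=(-1,\dots,-1)$ the tree of Lemma \ref{tail} has leaves at different depths. So $U(w)=\R w$ by Lemma \ref{exchange}.

Now let $m<n$. From $s_{m-D+1}\leq0<s_m$ we get $0<s_m\leq(D-1)w_m$. Scale $w$ so that $w_{m+1}=1$. Then $y$ is positive, it has a regular number $k=n-m+1\geq D$ of entries, and its first entry satisfies $s_m\leq D-1$.

\emph{The form of a facet normal.} Suppose that $U(w)=\R w$. The entries of $w$ smaller than $1$ all lie among the first $m$. If they took two different values, there would be a non-zero $u\in E$ supported on them with sum zero. Then $\pi u=0$, so $u\in U(w)\setminus\R w$ by (\ref{transfer}). Hence $w_1$ is the only value smaller than $1$.

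Next suppose that $s_m\neq1$. In a Huffman tree of $y$, every intermediate node has weight at least $\min(s_m,1)+D-1$, which exceeds both $s_m$ and $1$. So these two weights are carried only by leaves. By Lemma \ref{space}, the vectors of $U(y)$ which are constant on equal entries of $y$ form a space of dimension at least two. Each of them equals $\pi u$ for some $u\in E$. Indeed, the value of $u$ on the entries equal to $w_1$ affects only the first coordinate of $\pi u$, and can be used to adjust it. So $\dim U(w)\geq2$, a contradiction.

Therefore $s_m=1$. The first $m$ entries of $w$ are $j\geq1$ copies of $w_1$ and $t+1\geq1$ ones, and $s_m=1$ says that $w_1=-t/j$. Thus $w$ has the form displayed in (c), with $k$ regular and with $j<2D$ if $t=0$. The smallest entry of $y$ is $1$, and it occurs at least twice. Conversely, every vector with these properties falls under the present case, with $m=j+t+1$ and $\pi w=y$. This includes all vectors of family (c).

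\emph{Which of these vectors give facets.} If $2\leq j\leq D$, the first merge contains leaves $1$ and $2$ for all weights near $w$. Then $(1,-1,0,\dots,0)\in U(w)$, and there is no facet.

Let $j=1$ or $j>D$. Continue the run of Lemma \ref{tail} with a merge containing the node of weight $s_m$ and leaf $m+1$. Then leaves $m$ and $m+1$ have weight $1$ and different depths. If $j>D$, leaves $1$ and $j$ also have different depths. By Lemma \ref{exchange}, every $u\in U(w)$ is constant on the entries equal to $w_1$ and constant on the entries equal to $1$. For every $u$ with these two properties, (\ref{local}) applies to $w+\varepsilon u$, so (\ref{transfer}) holds. Such a $u$ is determined by $\pi u$. It follows that $\pi$ maps $U(w)$ isomorphically onto
\[
W=\{u'\in U(y):\ u'\text{ is constant on }\{i\geq2:y_i=1\}\}.
\]
If $1$ is anchored in a Huffman tree of $y$, then $W=U(y)$. By Theorem \ref{rigid}, this space is a line exactly when $y$ is rigid. If $1$ is free, then $y$ is not rigid. Moreover, by Lemma \ref{space}, the value $u'_1$ and the common value on the other ones can be chosen independently, so $\dim W\geq2$. Hence $w$ gives a facet if and only if $y$ is rigid. This is family (c).\qedhere
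\end{description}
\end{proof}

\noindent\emph{Remark 1.} For $D=2$, the procedure of Section \ref{secP} yields the following sorted rigid vectors, written without commas. The last column follows from Theorem \ref{huff}.
\begin{center}
\begin{tabular}{c|l|c}
$n$ & rigid vectors with $n$ entries & facets of $\HH_n$\\ \hline
3 & 111 & \\
4 & 1112 & 9\\
5 & 11111, 11112, 11123, 11133 & 67\\
6 & 111111, 111113, 111124, 111222, & 651\\
  & 111224, 111235, 111255, 111336 &
\end{tabular}
\end{center}
For instance, $l_1+l_2+l_3+2l_4+2l_5+4l_6\geq27$ is a facet of $\HH_6$. It contains no AUH vertex, since the left side is at least $28$ at those vertices.

\section{Number of Facets}\label{secN}

In this section $D=2$, and $N_n$ denotes the number of facets of $\HH_n$.

\begin{theorem}\label{count}
There is a constant $c$ with $1.4<c\leq e$ such that $N_n=n!\,(c+o(1))^n$.
\end{theorem}

We use a product of vectors; the idea of composing facets is already present in \cite{MNN}. For sorted positive vectors $y$ and $y'$ with smallest entry $1$, put
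\[
y\circ y'=(y_1,\dots,y_k,\ Sy'_2,\dots,Sy'_{k'}),\qquad S=y_1+\dots+y_k .
\]
A Huffman tree of $y\circ y'$ is obtained by scaling a Huffman tree of $y'$ by $S$ and replacing its first leaf by a Huffman tree of $y$. The nodes lighter than $S$ are the non-root nodes of the tree of $y$, and the others are the nodes of the tree of $y'$. Hence a product of rigid vectors is rigid. Write $\one_m$ for the vector of $m$ ones.

\begin{lemma}\label{semi}
A sorted semi-rigid vector $y$ which is not rigid equals $\one_m$ or $\one_m\circ y'$, where $m$ is a power of two and $y'$ is rigid.
\end{lemma}
\begin{proof}
We use induction on the number of entries, the case $y=(1)$ being clear. Let $m\geq2$ be the number of ones in $y$. The weight $1$ is free in every Huffman tree of $y$. If $m$ were odd, the last one could be merged with an intermediate node of weight $2$, and $1$ would straddle. So the ones are merged in pairs. Contract these pairs and halve all weights. The result is a semi-rigid vector $y''$.

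If $m=2$, then $y=\one_2\circ y''$. Either $y''=(1)$, or $y''$ has at least two ones. In the latter case $2$ is an entry of $y$, so it is anchored and $y''$ is rigid. If $m\geq4$, a node of weight $2$ splits $1$. Then $2$ is free, so it is not an entry of $y$. Thus $y''$ is not rigid and has exactly $m/2$ ones, and the claim for $y''$ gives the claim for $y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{count}]
If the value $v$ occurs $m_v$ times in $y$, put $\beta(y)=m_1/\prod_v m_v!$. For rigid vectors, $\beta(y\circ y')=\beta(y)\beta(y')$. For $k\geq2$, let $B_k$ be the sum of $\beta(y)$ over the sorted rigid vectors with $k+1$ entries. Then $B_k\geq\beta(\Phi_{k+1})=1/2$ and $B_{k+k'}\geq B_kB_{k'}$. By Fekete's lemma, $B_k^{1/k}$ tends to $c=\sup_k B_k^{1/k}\geq1$.

Let $r_n$ be the number of rigid vectors with $n$ entries, sorted or not. Then
\begin{equation}\label{rB}
r_n/n!\leq B_{n-1}\leq n\,r_n/n! .
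\end{equation}
A vector of Fibonacci type is determined by telling, for each coordinate, at which of at most $n$ moments of the generating procedure it is added. So $r_n\leq n^n$, and $c\leq e$.

Family (a) and (\ref{rB}) give $N_n/n!\geq B_{n-1}/n$. In the other direction, by Theorem \ref{huff} and Lemma \ref{semi}, all but $O(n)$ of the sorted facet normals are built from a sorted rigid vector $y$ with at most $n$ entries. Each $y$ gives $O(n^2)$ of them, and each of these has at most $n!\,\beta(y)$ distinct permutations. Hence
\begin{equation}\label{upper}
N_n/n!\leq O(n^2)\Big(1+\sum_{2\leq k<n}B_k\Big)=O(n^3c^n).
\end{equation}

It remains to show that $c>1.4$. Call $i\geq2$ a \emph{cut} of a sorted vector $y$ if $y_{i+1}=y_1+\dots+y_i$. In a product of rigid vectors without cuts, the cuts are exactly the junctions between the factors. So such a product determines its factors. The vectors $\Phi_n$, $n\geq3$, have no cuts. Neither do the rigid vectors $(1,1,1,1,2)$, $(1,1,1,1,2,4)$ and $(1,1,1,2,2,4)$, for which $\beta$ is $1/6$, $1/6$ and $1/4$. Thus for $0<x<1$,
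\[
\sum_{k\geq2}B_kx^k\geq\sum_{q\geq1}g(x)^q,\qquad g(x)=\frac{x^2}{2(1-x)}+\frac{x^4}{6}+\frac{5x^5}{12}.
\]
Since $g(5/7)>1$, the series diverges for some $x<5/7$. Hence $c>7/5$.
\end{proof}

\noindent\emph{Remark 2.} The facets with non-negative coefficients through an AUH vertex, which were characterized in \cite{MNN}, are an exponentially small fraction of all facets. To see this, let $y$ be sorted, with partial sums $s_i$. The AUH lengths are optimal exactly when $s_i\leq y_{i+2}$ for all $i\leq n-2$, and then the AUH tree is a Huffman tree. This condition passes from a non-negative normal to the rigid vector it is built from, so let $y$ be rigid. Being of Fibonacci type, it has $y_{i+1}\in\{s_{i-1},s_i\}$ for $i\geq2$. If $y_{i+1}=s_i$, then also $y_{i+2}=s_i$, since otherwise $C_{s_i}$ is a pair of siblings and $s_i$ is not pinned. So $y$ is a product of vectors $\Phi_k$. These products correspond to the first term of $g$, which equals one at $x=\sqrt3-1$. As in (\ref{upper}), there are at most $n!\,O(n^3\rho^n)$ such facets, where $\rho=(1+\sqrt3)/2<1.37$.

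\section{Average Length, Entropy, and Redundancy}\label{secB}

We now answer the question raised in the introduction, for any $D$. Let $l$ be the length vector of a Huffman code for some source with $n\geq2$ positive probabilities. Let $\A(l)$ be the set of all distributions $\P$, zero probabilities allowed, with $\sum_i p_il_i=L(\P)$. Let $X(l)$ be the finite set of distributions $w/\sum_i w_i$, where $w$ runs over the vectors of Theorem \ref{kraft} with $w\cdot l=L(w)$.

\begin{theorem}\label{bounds}
The set $\A(l)$ is a polytope whose vertex set is $X(l)$. Every $\P\in\A(l)$ satisfies
\[
\min_{X(l)}L\leq L(\P)\leq\max_{X(l)}L,\qquad H(\P)\geq\min_{X(l)}H,\qquad R(\P)\leq\max_{X(l)}R .
\]
None of these bounds can be improved, even for sources with positive probabilities.
\end{theorem}
\begin{proof}
The set $\A(l)$ is the section, by the hyperplane $\sum_i p_i=1$, of the cone of linear forms which attain their minimum on $\K_n$ at $l$. Since $\K_n$ is full-dimensional, the extreme rays of this cone are the normals of the facets containing $l$. These are listed in Theorem \ref{kraft}. On $\A(l)$ the function $L$ is linear, $H$ is concave and $R$ is convex, so the four extrema are attained at vertices. Finally, $\A(l)$ is convex and contains a positive distribution, so the positive distributions are dense in it.
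\end{proof}

\noindent\emph{Remark 3.} For the binary AUH lengths, $X(l)$ contains the Fibonacci distribution of \cite{MK}. For the binary lengths $l=(3,3,2,2,2)$, the elements of $X(l)$ are, up to order and normalization,
\[
11111,\quad 11112,\quad 11123,\quad 11133,\quad 01111,\quad 01112,\quad 01122,\quad 00111 .
\]
So every source with this code has $2\leq L\leq12/5$, $H\geq\log_23$ and $R\leq2-\log_23$. Theorem \ref{bounds} does not give the maximum of the entropy, which need not be attained at a vertex.

\section{Conclusion}\label{con}

We have found all facets of the $D$-ary Kraft polyhedron for $n\geq2$, and of the $D$-ary Huffman polytope for regular $n\geq2D$. Apart from the upper bound on the sum of the lengths, they are built from vectors of Fibonacci type, selected by a test on a single Huffman tree. The same vectors give the extreme sources of every Huffman code. The exact value of the constant $c$ in Theorem \ref{count} remains open.

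\end{document}
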